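\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\title{Error-free dynamic tracing of parallel content channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coalition of $k$ subscribers rebroadcasts $L$ TV channels, and each member can tune in to one channel per segment. The tracer knows $k$ and adapts the watermarks to the pirate output. He must disconnect so many colluders that the $L$ channels can no longer all be carried, and he may never disconnect an innocent user. We show that in the Restricted Digit Model this can be guaranteed if and only if the alphabet has size $q=k-L+1+c$ with $c\geq1$. For $m\geq 4k^2$ users the optimal worst-case number of segments has order
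\[
\frac kL\left\lceil\frac{\log m}{\log\left(1+q/(k-L+1)\right)}\right\rceil+\frac{k^2}{L\,(L+c+\sqrt k)}
\]
whenever $L\leq\sqrt k$ or $c\geq\min(L,k-L+1)$. For the remaining parameters our bounds differ by a factor $O(\log^3L)$ in the second term. For a single channel, $k+1$ symbols and known $k$, the optimum is $\Theta(k^{3/2}+k\log m)$. This improves on the $O(k^2+k\log m)$ scheme of Berkman, Parnas and Sgall, which is optimal when $k$ is unknown.
\end{abstract}

\section{Introduction}

\subsection{Dynamic traitor tracing}

A broadcaster who wants to find the source of a pirate stream can prepare $q$ differently watermarked versions of every segment and give each of his $m$ subscribers one of them. A coalition of $k$ subscribers defends itself by mixing the copies of its members. If a small probability of error is acceptable, then two versions suffice, and the code of Tardos \cite{Tardos} exposes a colluder after $O(k^2\log m)$ segments.

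With live content the tracer sees the pirate output before he marks the next segment, and he can disconnect users on the way. Fiat and Tassa \cite{FT} introduced this {\em dynamic} model. They showed that all colluders can be removed with certainty if and only if $q\geq k+1$, and that $O(k\log m)$ segments suffice for $q=2k+1$. Berkman, Parnas and Sgall \cite{BPS} obtained $O(k^2+k\log m)$ segments for $q=k+1$, and $O(k^2/c+k\log m)$ for $q=k+c+1$. For $q=k+c$ they proved the lower bound $\Omega(k^2/c+k\log_{c+1}m)$, assuming that $k$ is not known in advance. We know of no better scheme for these alphabets, even for known $k$. Later work reduced the alphabet by admitting errors \cite{Tassa,LDRSW,LOD}.

All of this concerns one stream. Joudeh and \v{S}kori\'c \cite{JS} pointed out that a pirate service usually offers many TV channels, and introduced a model in which each colluder can watch only one of them at a time. For static binary bias-based codes and known $k$ they analysed a mutual information game, following Huang and Moulin \cite{HM}. They found that its value is asymptotically that of $L$ separate channels with $k/L$ colluders each, and they left dynamic tracing open.

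Parallel channels change the dynamic problem in two ways. The tracer receives $L$ symbols per segment, and these must come from $L$ different colluders. It is natural to ask how much alphabet and how much time this saves him.

\subsection{Contributions and outline}

We study error-free dynamic tracing in the model of \cite{JS}. The coalition size, or an upper bound on it, is known. The tracer has won when fewer than $L$ colluders remain connected, and time is measured in the worst case.

\begin{itemize}[leftmargin=5mm,itemsep=0mm]
\item
The tracer can guarantee a win if and only if $q\geq k-L+2$. Thus each extra channel saves exactly one symbol. The threshold depends only on the number of spare accounts, and it is in general far above the value $k/L+1$ for separate channels.
\item
For $m\geq4k^2$ we determine the optimal number of segments up to an absolute constant, provided that $L\leq\sqrt k$ or that $c=q-(k-L+1)$ is at least $\min(L,k-L+1)$. This includes every alphabet with $q\geq k+1$. In the other cases the term that depends on $m$ is still determined up to a constant, and the other term up to a factor $O(\log^3L)$.
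\item
For $L=1$ and $q=k+1$ we remove all colluders in $O(k^{3/2}+k\log m)$ segments, which is optimal for $m\geq4k^2$. The gain over \cite{BPS} comes from trusting the bound on the coalition size. We show that a scheme which stays error-free against larger coalitions needs $\Omega(k^2/(L(L+c)))$ segments.
\end{itemize}

The exponent $3/2$ has a short explanation. A disconnected colluder no longer occupies a symbol, so every disconnection increases the tracer's surplus of symbols. With a surplus of order $g$, he needs about $k^2/g$ observed symbols in addition to those spent on searching. When $k$ is known, he can acquire such a surplus with about $gk$ observed symbols. The best choice is $g=\sqrt k$. The main difficulty for parallel channels is that there may be fewer symbols than colluders, while many channels must yield progress in every segment.

We use several earlier ideas. Graphs of suspect pairs, and cliques in them as certificates, come from \cite{BPS}. Assigning symbols according to a smallest explanation of the past output goes back to \cite{FT}. Lemma~\ref{lem:few} adapts the partial hashing argument of Barg et al.\ \cite{BCEKZ}, and Lemma~\ref{lem:fast} uses a variant of the high-degree rule for vertex cover \cite{BG}.

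Section~\ref{sec:model} defines the game. Section~\ref{sec:theorem} builds the strategies of both parties and ends with the main result, Theorem~\ref{th:main}. Section~\ref{sec:alt} treats a stricter payoff, the zero-error capacity and receivers with several tuners. Section~\ref{sec:discussion} states the limitations.

\subsection{Notation}

There are $m$ users, the coalition $\mathcal K$ has $k<m$ members, the number of TV channels is $L\leq k$, and the alphabet has $q\geq2$ symbols. We put
\[
s=k-L,\qquad r=s+1,\qquad c=q-r,\qquad \lambda=\min(L,r).
\]
So $s$ is the number of spare accounts and $r$ is the number of colluders that must be removed. Logarithms are to base 2. For $c\geq1$ we define
\begin{equation}
A=\frac kL\left\lceil\frac{\log m}{\log(1+q/r)}\right\rceil,\qquad R=\left\lceil\log(2+2\lambda/c)\right\rceil .
\end{equation}
By considering $L\leq r$ and $L>r$ separately one checks that
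\begin{equation}
\label{eq:compare}
\frac k{2L}\leq\frac r\lambda\leq\frac kL,\qquad \frac{r^2}{\lambda(\lambda+c)}\leq\frac{k^2}{L(L+c)}.
\end{equation}
We write $(a)_i=a(a-1)\cdots(a-i+1)$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a subscript shows a dependence.

\section{Channel Model}
\label{sec:model}

\subsection{Channel law}

In each segment the tracer gives every user $v$ a symbol $x^l_v$ for every channel $l$. The coalition chooses {\em distinct} connected members $v_1,\dots,v_L$ and outputs $(x^1_{v_1},\dots,x^L_{v_L})$. The tracer sees these symbols, but not the choice of members. He may then disconnect users.

In \cite{JS} the colluders are divided into $L$ nonempty disjoint groups, and each group outputs a symbol that one of its members received. This gives the same set of possible outputs. Moreover, a random division followed by the interleaving attack gives every choice $(v_1,\dots,v_L)$ positive probability. A guarantee that holds with certainty against this one attack therefore holds against all choices.

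Our lower bounds allow different symbols on different channels. Our schemes only use segments of the following kind. The tracer {\em presents} at most $q-1$ disjoint nonempty sets of connected users, called {\em classes}. Each class gets its own symbol on all channels, and all other users get the last symbol. The number $y(C)$ of channels that show the symbol of $C$ is the number of {\em answers} on $C$. We call $C$ {\em answered} if $y(C)\geq1$ and {\em full} if $y(C)=|C|$.

Let $d$ be the number of colluders disconnected so far, and let $K$ be the set of connected colluders. Note that
\begin{equation}
\label{eq:budget}
q-1=(s-d)+(c+d).
\end{equation}

\begin{lemma}
\label{lem:rule}
In such a segment $y(C)\leq|K\cap C|$ for every class, and
\[
\sum_C y(C)\geq\sum_C|K\cap C|-(s-d).
\]
\end{lemma}
\begin{proof}
The number $y(C)$ counts the chosen members in $C$. Exactly $k-d-L$ connected members are not chosen.
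\end{proof}

\subsection{Payoff}

The service is {\em shut down} when $d\geq r$. A scheme is a deterministic strategy for the tracer. It is {\em error-free} if it never disconnects an innocent user when $|\mathcal K|=k$. The payoff $T$ is the least number of segments within which some error-free scheme shuts down the service, for every coalition of size $k$ and all its choices. We put $T=\infty$ if there is no such number.

It is enough to know an upper bound $k$ on the coalition size. The tracer adds $k$ fictitious users, and a smaller coalition is completed with fictitious members who are never chosen. This at most doubles $m$.

A scheme is {\em cautious} if it never disconnects an innocent user, whatever the size of the coalition. Let $T^\circ\geq T$ be the payoff for cautious schemes, with time still measured against coalitions of size $k$. A scheme that disconnects only members of full classes is cautious. It may simply halt if no coalition of size $k$ explains the output.

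\section{Asymptotic Theorem}
\label{sec:theorem}

\subsection{Strategies for the coalition}

\begin{lemma}
\label{lem:threshold}
If $q\leq r$, then the coalition can prevent every disconnection, and $T=\infty$.
\end{lemma}
\begin{proof}
Fix a set $V$ of $k+1$ users. In each segment we build a forest on $V$ with one edge per channel. When channel $l$ is treated, the forest has $k+2-l>q$ components. So two users in different components have the same symbol on that channel. Join them and output this symbol.

Let $w\in V$. Root all trees of the forest, with $w$ as one of the roots, and let every channel be served by the endpoint of its edge that is farther from the root. These users are distinct and differ from $w$. Hence each coalition $V\setminus\{w\}$ explains all outputs, and no user belongs to all these coalitions.
\end{proof}

From now on $c\geq1$.

\begin{lemma}
\label{lem:search}
If $m\geq4k^2$, then $T=\Omega(A)$.
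\end{lemma}
\begin{proof}
At most $m$ symbols can be in use on a channel, so we may assume $q\leq m$. The ceiling in $A$ then costs only a constant factor. Fix a scheme that needs at most $T$ segments, and put $h=\lceil7r/8\rceil$.

Choose $\mathcal K$ uniformly at random, and in each segment choose $(v_1,\dots,v_L)$ uniformly. Stop as soon as at least $h$ users have been disconnected. Let $D$ consist of the first $h$ of them, with ties broken by index. Let $S$ consist of $D$ and the $r-h$ smallest members of $\mathcal K\setminus D$. Finally, put each member of $D$ into a set $J$ independently with probability $7/8$, and let $S'=S\setminus J$ and $i=|S'|$.

The {\em report} $\rho$ lists $\mathcal K\setminus S$, the set $S'$, all outputs, and all tuples $(v_1,\dots,v_L)$ with the members of $S$ replaced by blanks. The outputs determine $D$. So $\rho$ determines $S=D\cup S'$, and with it $\mathcal K$ and $J$.

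Suppose that $d_t<h$ users were disconnected before segment $t$. They all lie in $S$. Put $k_t=k-d_t$ and $r_t=r-d_t\geq r/8$. Let $B_t$ be the set of channels with a blank, so that $|B_t|\leq\lambda$. Let $a_{t,l}$ and $a'_{t,l}$ count the connected members of $S$ and of $S'$ who hold the symbol that was output on channel $l$. Counting the ways to fill the blanks gives
\[
\mathbb P(\rho)\leq\binom mk^{-1}\prod_t\frac1{(k_t)_L}\prod_{l\in B_t}a_{t,l}.
\]

We compare this with a second law $\mathbb Q$ on reports. Choose $i\in\{0,\dots,r\}$ with probability at least $2^{-i-1}$. Choose disjoint sets of sizes $k-r$ and $i$ uniformly, to play the roles of $\mathcal K\setminus S$ and $S'$. Then run the scheme, extended arbitrarily to impossible histories, until $h$ users are disconnected or $T$ segments have passed. In segment $t$, map the channels injectively and uniformly into the first set together with $r_t$ placeholders. A channel that is mapped to a user outputs his symbol. A channel that is mapped to a placeholder gets a blank. It outputs each symbol with probability proportional to $r/q$ plus the number of connected members of $S'$ who hold that symbol. These weights sum to at most $2r$. Every report of the first experiment therefore satisfies
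\[
\mathbb Q(\rho)\geq\frac{2^{-i-1}}{k^i\binom m{k-|J|}}\prod_t\frac{(r_t)_{|B_t|}}{(k_t)_L}\prod_{l\in B_t}\frac{a'_{t,l}+1}{2q}.
\]
We have $(r_t)_{|B_t|}\geq(r_t/3)^{|B_t|}$ and $\binom mk/\binom m{k-|J|}\geq(m/2k)^{|J|}$. Hence
\[
\log\frac{\mathbb P(\rho)}{\mathbb Q(\rho)}\leq1+i\log(2k)-|J|\log\frac m{2k}+\sum_t\sum_{l\in B_t}\log\left(\frac{48q}r\cdot\frac{a_{t,l}}{a'_{t,l}+1}\right).
\]
Take expectations under $\mathbb P$. The left side has nonnegative expectation. On the right, $\mathbb E|J|\geq3r/4$, $\mathbb E\,i\leq r/4$, and $2k\leq\sqrt m\leq m/2k$. Given the play, $a'_{t,l}$ dominates a binomial variable with parameters $a_{t,l}$ and $1/8$, so $a_{t,l}/(a'_{t,l}+1)$ has expectation at most 8. Jensen's inequality yields
\[
0\leq1-\frac r4\log m+T\lambda\log(384\,q/r).
\]
If $r\log m\geq8$, the claim follows from \eqref{eq:compare}. Otherwise $A=O(1)$ and it follows from $T\geq1$.
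\end{proof}

\begin{lemma}
\label{lem:graph}
If $m\geq4k^2$, then $T=\Omega\left(\dfrac{k^2}{L(L+c+\sqrt k)}\right)$.
\end{lemma}
\begin{proof}
Put $e=2(L+c+\lceil\sqrt k\rceil)$. If $e>k/2$, then Lemma~\ref{lem:search} suffices. Otherwise fix a set $V$ of $k+e$ users. We keep a graph on $V$, initially empty, and play $\lfloor k^2/(16eL)\rfloor$ segments. In each segment we choose $L$ disjoint pairs of vertices of degree below $k/4$, where the two users of pair $l$ have the same symbol on channel $l$. We output these symbols and add the pairs as edges.

The number of edges stays below or equal to $k^2/(16e)$. So at most $k/(2e)\leq e/2$ vertices have degree $k/4$ or more. When a pair is to be chosen, at least $k+e/2-2(L-1)>q$ vertices are available, and the choice is possible.

The complement in $V$ of an independent set of size $e$ is a coalition of size $k$ that meets every edge. It explains all outputs. By Tur\'an's theorem, a graph with $n$ vertices and $E$ edges has an independent set of size at least $n^2/(n+2E)$. Every $w\in V$ has degree below $k/4+1$, and hence at least $3k/4$ other vertices are not adjacent to it. These contain an independent set of size at least
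\[
\frac{9k^2/16}{3k/4+k^2/(8e)}\geq e.
\]
So $w$ lies in an independent set of size $e$, and nobody can be disconnected during these segments.
\end{proof}

\subsection{Search procedures}

We turn to the tracer. Disconnected users are deleted from all the sets that he keeps. Every procedure ends at once if the service is shut down.

\begin{lemma}
\label{lem:focus}
In $\lceil\log_qm\rceil=O(A)$ segments the tracer can find a set $P$ with $s+\lambda\leq|K\cap P|<s+2\lambda$.
\end{lemma}
\begin{proof}
If $L\leq r$, take all users. Otherwise $\lambda=s+1$, and we put $h=s+\lambda\leq k$. Keep indices $x_-<x_+$, initially $0$ and $m$, such that $[1,x_-]$ has fewer than $h+s$ colluders and $[1,x_+]$ has at least $h$. Choose up to $q-1$ cut points $x_1<x_2<\cdots$ that divide $(x_-,x_+]$ evenly, and present $[1,x_1],(x_1,x_2],\dots$ as classes. Let the new $x_+$ be the first cut point $x_i$ with at least $h$ answers in $[1,x_i]$, or the old $x_+$ if there is none. Let the new $x_-$ be the point before it. Lemma~\ref{lem:rule} shows that the invariant is kept. When $x_+=x_-+1$, the set $P=[1,x_+]$ has between $h$ and $h+s$ colluders.
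\end{proof}

All our schemes begin with this step, and afterwards they present and disconnect only users from $P$. So at all times
\begin{equation}
\label{eq:P}
s-d+\lambda\leq|K\cap P|<s-d+2\lambda<3r.
\end{equation}
In particular, classes that cover $P$ receive at least $\lambda$ answers.

A {\em pool} is a set of users arranged as the leaves of a forest. We identify a tree with its set of leaves, and call it {\em trivial} if it is a single node. To {\em split} a nontrivial tree is to delete its root. To {\em join} is to pair up all trees, except possibly one, under new roots. Trivial trees may also be inserted or removed. Let $\Phi$ be the sum of the depths of the colluders in the pool. A split lowers $\Phi$ by the number of colluders in the tree. Let $\Gamma$ be the total decrease caused by splits.

\begin{lemma}
\label{lem:forest}
Let a pool start as one tree with at most $B\geq2$ children per node and with $\Phi=\Phi_0$. Suppose that there are at most $2\Gamma$ splits and $I$ insertions. Suppose also that at each join there are more than $8(B-1)u$ trees, where the integer $u\geq1$ bounds the current number of colluders in the pool. Then $\Gamma\leq2\Phi_0+I+1$.
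\end{lemma}
\begin{proof}
A join lowers the number of trees by at least $4(B-1)u$ and raises $\Phi$ by at most $u$. All joins together lower the number of trees by at most $1+2(B-1)\Gamma+I$. So they raise $\Phi$ by at most $\Gamma/2+(I+1)/4$. The claim follows from $\Phi\geq0$.
\end{proof}

\begin{lemma}
\label{lem:large}
If $q>24r$, then $T^\circ=O(A)$.
\end{lemma}
\begin{proof}
Put $u=3r$ and $B=1+\lfloor(q-1)/(24r)\rfloor$. Arrange $P$ as a tree of depth at most $\lceil\log_Bm\rceil$. Before each segment, join until there are at most $8(B-1)u\leq q-1$ trees, and present every tree as a class. Split the answered nontrivial trees and disconnect the answered trivial ones. By Lemma~\ref{lem:forest} the total number of answers is at most $\Gamma+3r=O(r\lceil\log_Bm\rceil)$. Every segment has at least $\lambda$ answers, and $\log B=\Theta(\log(1+q/r))$.
\end{proof}

\begin{lemma}
\label{lem:few}
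Suppose that the tracer knows a set $W\subseteq P$ with at most one innocent user, such that $P\setminus W$ has at most $u$ colluders. Then he can force an answer on a singleton class within $O_u((|W|+1)\log m)$ segments.
\end{lemma}
\begin{proof}
For $1\leq p\leq u$ there is a family $\mathcal H_p$ of $O_u(\log m)$ maps $f:P\setminus W\to\{0,\dots,p\}$ with the following property. For all disjoint $S,U$ with $|S|=p$ and $|U|\leq pu$, some $f\in\mathcal H_p$ maps $S$ onto $\{1,\dots,p\}$ and $U$ to $0$. Indeed, a random map does so with probability at least $(p+1)^{-p(u+1)}$, and there are at most $(m+1)^{p(u+1)}$ pairs $(S,U)$.

One pass runs through all sets $G\subseteq W$ that omit at most one member of $W$. If $|G|>s-d$, present $s-d+1$ members of $G$ as singletons. Otherwise put $p=s-d+1-|G|$. If $p\leq u$, then for each $f\in\mathcal H_p$ present the members of $G$ as singletons together with the nonempty sets among $f^{-1}(1),\dots,f^{-1}(p)$. By \eqref{eq:budget} there are enough symbols.

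Suppose that no singleton is answered. Let $\mathcal F$ be the family of all sets of at most $u$ users of $P\setminus W$ that meet every class answered in this pass. The set of colluders in $P\setminus W$ belongs to $\mathcal F$. We claim that the sets in $\mathcal F$ have a common member.

Take $G=K\cap W$. Lemma~\ref{lem:rule} gives $|G|\leq s-d$, and by \eqref{eq:P} there is a set $S$ of $p$ colluders in $P\setminus W$. If the claim fails, choose for each $v\in S$ a set $F_v\in\mathcal F$ that omits $v$. Take $f$ for $S$ and $U=\bigcup_vF_v\setminus S$. In the corresponding segment the classes contain at least $s-d+1$ colluders, so one class is answered. It must be the class of some $v\in S$. But $F_v$ does not meet this class, a contradiction.

The common member is a colluder. Move him to $W$ and begin another pass. This can happen at most $u$ times.
\end{proof}

\subsection{Building a shortlist}

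The next procedure does most of the work for small alphabets. Fix the constants
\[
\gamma=10^{-5},\qquad b=16/\gamma,\qquad q_0=10b.
\]
We assume $q_0\leq q\leq24r$. The procedure has an integer parameter $g$ with $\gamma\lambda\leq g\leq q/100$, and it may be started at any value of $d$.

\paragraph{State.}
The set $P$ is divided into a {\em shortlist} $W$ and a pool. Initially $W$ is empty and the pool is a balanced binary tree. The shortlist is divided into $g$ {\em groups}. A pair of users in the same group is {\em open} until it has been answered as a class. A counter $j$, initially $g$, is an upper bound on the number of innocent users in $W$. Let $u^*$ be the number of colluders in the pool. The tracer can compute $u=s-d+2\lambda-|W|+j$, and \eqref{eq:P} gives
\begin{equation}
\label{eq:u}
u^*<u\leq u^*+\lambda+j.
\end{equation}
The trees are divided into {\em blocks} of $b$ trees, except for at most one shorter block. Each block has a {\em record}, which is a family of sets of its trees. Each of these sets is known to contain a colluder. Whenever a tree is created or destroyed, its block (if any) and the short block are dissolved. The loose trees are then put into new blocks with empty records.

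\paragraph{Before a segment.}
Apply the following rules until none of them applies.
\begin{enumerate}[(R1),itemsep=0mm]
\item If a block has 100 trivial trees such that every pair of them is in its record, move these users to $W$ and increase $j$ by one. Each user in turn enters a smallest group.
\item If $j\geq2g$ and there are no $3j$ disjoint open pairs, take a maximal family of disjoint open pairs. Return its users to the pool as trivial trees, and set $j=g$.
\item If there are more than $8u$ trees, join.
\end{enumerate}
This terminates, because (R1) destroys a nonempty record, (R2) can recur only after (R1), and (R3) lowers the number of trees. The counter remains valid. At most one of the users moved in (R1) is innocent. After (R2) no open pair is left, so each group has at most one innocent user.

\paragraph{Classes.}
In each block choose a smallest set $H$ of trees that meets every set in the record. The trees that contain colluders form such a set, so the block has at least $|H|$ colluders. The {\em block classes} are:
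\begin{enumerate}[(a),itemsep=0mm]
\item the trees outside $H$, if there are any, as one class;
\item the nontrivial trees of $H$ in pairs, with possibly one left alone;
\item a maximal family of disjoint pairs of trivial trees of $H$ that are not in the record;
\item the other trivial trees of $H$, as singletons.
\end{enumerate}
There are at most 99 classes of type (d), since (R1) does not apply. Hence the number of classes of the block is at most
\begin{equation}
\label{eq:block}
\min\left(|H|+1,\ \tfrac12|H|+51\right)\leq0.99\,|H|+2.
\end{equation}
The inequality follows by averaging with weights $49/50$ and $1/50$. The {\em shortlist classes} are $\nu$ disjoint open pairs, and the other members of $W$ as singletons. Here $\nu=3j$ if $j\geq2g$, and $\nu=0$ otherwise.

If the block classes and the $\nu$ pairs number at most $q-1$, present all of them, together with as many shortlist singletons as fit. Otherwise present the classes of a maximal collection of whole blocks that fits.

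\paragraph{After a segment.}
If the classes received fewer than $\gamma\lambda$ answers in total, the procedure {\em stalls} and returns $W$. Otherwise it proceeds as follows. Answered shortlist pairs cease to be open, and answered shortlist singletons are disconnected. In a block with at least $2b$ answers, all nontrivial trees are split. In any other block, answered classes of types (a) and (c) are added to the record, the trees in answered classes of type (b) are split, and answered classes of type (d) are disconnected.

\begin{lemma}
\label{lem:time}
The procedure stalls or shuts down the service within $O\left(A+r^2/(g\lambda)\right)$ segments.
\end{lemma}
\begin{proof}
We bound the total number of answers. Let $M$ be the number of uses of (R1) up to some moment. A use of (R2) returns fewer than $6j\leq12(j-g)$ users, and $j-g$ is the number of uses of (R1) since the previous use of (R2). So $I\leq12M$ users have been returned to the pool. At least $88M$ users are still in $W$ or were disconnected from it, and at most $j\leq g+M$ of them are innocent. Thus $87M\leq3r+g$, and $M=O(r)$.

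A user who enters $W$ creates at most $100M/g$ open pairs. Each pair receives at most two answers. So the shortlist pairs receive $O(r^2/g)$ answers in all, and the shortlist singletons receive at most $3r$.

If a block receives $y\geq2b$ answers, then its nontrivial trees contain at least $y-b\geq y/2$ colluders. Splitting them adds at least $y/2\geq b$ to $\Gamma$. An answered class of type (b) causes at most two splits and adds at least one to $\Gamma$. So there are at most $2\Gamma$ splits, and Lemma~\ref{lem:forest} gives $\Gamma=O(r\log m)$.

The number of pairings made in joins is at most $1+2\Gamma+I$. Hence $O(r\log m)$ trees are ever created or destroyed, and $O(r\log m)$ blocks are ever formed. The occasions on which a block receives at least $2b$ answers account for at most $2\Gamma$ answers. On any other occasion an answered block is dissolved or its record grows. Indeed, a class of type (c) is new by definition, and a class of type (a) is new because it avoids $H$. So each block has at most $2^b+1$ such occasions, with fewer than $2b$ answers each.

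The total is $O(r\log m+r^2/g)$ answers. Every segment except the last has at least $\gamma\lambda$ of them. Finally $(r/\lambda)\log m=O(A)$, because $q\leq24r$.
\end{proof}

\begin{lemma}
\label{lem:stall}
If the procedure stalls, then $c+d<7g$, the shortlist has fewer than $2g$ innocent users, and the pool has fewer than $1400g$ colluders.
\end{lemma}
\begin{proof}
Consider the last segment. Let $\beta$ be the number of blocks and $Q$ the number of block classes. By (R3) we have $\beta\leq8u/b+1=\gamma u/2+1$.

Suppose first that $Q+\nu>q-1$. The sets moved by (R1) since the last use of (R2) are disjoint, and each had at least 99 colluders. So $j\leq g+3r/99$, which gives $\nu\leq q/8$ and $u\leq4q$. A block has at most $b$ classes, so at least $7q/8-1-b$ classes were presented. By \eqref{eq:block} they contain at least $2(7q/8-1-b)-102\beta$ colluders. By Lemma~\ref{lem:rule} they received at least
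\[
\tfrac74q-2-2b-102(2\gamma q+1)-q\geq q/2\geq\gamma\lambda
\]
answers, so the procedure did not stall.

Hence all block classes and all $\nu$ pairs were presented. If the classes had covered $P$, there would have been at least $\lambda$ answers. So $z=Q+|W|-\nu-(q-1)>0$ singletons were left out. We have $|K\cap P|\geq|W|-j+u^*$. By Lemma~\ref{lem:rule} and \eqref{eq:budget}, the number of answers is at least
\[
|K\cap P|-z-(s-d)\geq c+d+\nu-j+u^*-Q.
\]
From \eqref{eq:block} and \eqref{eq:u} we get $Q\leq0.99u^*+\gamma(u^*+\lambda+j)+2$. Since $\gamma\lambda\leq g$, a stall implies
\begin{equation}
\label{eq:stall}
c+d+\frac{u^*}{200}+\nu-(1+\gamma)j<2g+2.
\end{equation}
If $j\geq2g$, then $\nu=3j$ and the left side is at least $1+(4-2\gamma)g\geq2g+2$. Therefore $j<2g$ and $\nu=0$. Now \eqref{eq:stall} gives $c+d+u^*/200<7g$.
\end{proof}

\subsection{Freeing symbols}

By Lemma~\ref{lem:stall} the procedure cannot stall once $c+d\geq7g$. After a stall it is therefore enough to force a few disconnections by other means and to start the procedure again. We first do this with a cautious scheme.

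\begin{lemma}
\label{lem:purify}
Suppose that the tracer knows a set $W\subseteq P$ with at most $j\leq\lambda/100$ innocent users and with $|W|\geq s-d+\lambda/2$. Then he can reach $c+d\geq\lambda/10$ within $O(R^3r^2/\lambda^2)$ segments, disconnecting only members of full classes.
\end{lemma}
\begin{proof}
Note that $|W|=O(r)$. Assume $c+d<\lambda/10$. In each segment we present exactly $q-1$ subsets of $W$ and disconnect all full classes. We shall also discard at most $0.15\lambda$ users from $W$. Disconnections do not change $|W|-(s-d)$, so by \eqref{eq:budget} we always have
\begin{equation}
\label{eq:room}
|W|\geq q-1+\lambda/4.
\end{equation}
Lemma~\ref{lem:rule} gives $\sum_C(|C|-y(C))\leq j+s-d$, that is,
\[
\sum_C\left(|C|-y(C)-1\right)\leq j-(c+d).
\]
Call a segment {\em productive} if at least $(c+d)/2$ classes are full. Such a segment multiplies $c+d$ by at least $3/2$, so there are $O(R)$ of them. In any other segment, fewer than $j-(c+d)/2$ classes have $y(C)\leq|C|-2$. Each of the other classes has at most one innocent user.

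While $j>\max(1,c/2)$, we halve $j$ as follows. Put $a=\lceil\lambda/(100jR)\rceil$, so that $ja\leq j+\lambda/(100R)\leq\lambda/50$. Divide $W$ evenly into $\lfloor j/2\rfloor$ groups, and cut each group into as few {\em chunks} of size at most $a$ as possible. Two chunks of one group form a {\em cleared} pair once their union $C$ has been presented with $y(C)\geq|C|-1$. Chunks that become empty are deleted.

As long as there are $2j$ disjoint uncleared pairs, present their unions and fill up with singletons. This is possible by \eqref{eq:room}, since $4ja\leq\lambda/4$ and $2j\leq q-1$. A segment that is not productive clears more than $j$ pairs. There are $O(r^2/(ja^2))$ pairs, so the number of such segments is $O(r^2/(ja)^2)=O(R^2r^2/\lambda^2)$.

Then discard the chunks of a maximal family of disjoint uncleared pairs. Also discard every group that is left with a single chunk. This removes at most $5ja$ users. Any two remaining users of a group lie in a cleared pair of chunks, so each group has at most one innocent user. We may therefore replace $j$ by $\lfloor j/2\rfloor$. There are at most $R$ halvings. They discard at most $5(2\lambda/100+\lambda/100)=0.15\lambda$ users, as promised.

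After the halvings we present only singletons. If $j\leq(c+d)/2$, every segment is productive and we are done. Otherwise $j=1$ and $c+d=1$. By \eqref{eq:room} we can leave out every member of $W$ at least once in $O(r/\lambda)$ segments. In one of these segments all $s+1$ singletons are colluders, so one is answered. After that $j\leq(c+d)/2$.
\end{proof}

\begin{lemma}
\label{lem:cautious}
For all $c\geq1$ we have $T^\circ=O\left(A+\dfrac{R^3k^2}{L(L+c)}\right)$.
\end{lemma}
\begin{proof}
For $q>24r$ use Lemma~\ref{lem:large}. For $q<q_0$ use Lemma~\ref{lem:few} at most $r$ times, with $W=\emptyset$ and $u=3q_0$. This takes $O(\log m)=O(A)$ segments.

In the other cases run the shortlist procedure with $g=\lceil\gamma(\lambda+c)\rceil$. This value is admissible because $\lambda+c\leq q$. By Lemma~\ref{lem:time} and \eqref{eq:compare}, the run takes $O(A+k^2/(L(L+c)))$ segments. Suppose that it stalls, so that Lemma~\ref{lem:stall} applies.

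If $g=1$, then $\lambda\leq1/\gamma$, the shortlist has at most one innocent user, and the pool has fewer than 1400 colluders. Seven uses of Lemma~\ref{lem:few} give $c+d\geq7g$. They take $O(r\log m)=O(A)$ segments.

If $g\geq2$, then $g\leq2\gamma(\lambda+c)$. Together with $c<7g$ this gives $c\leq\lambda$ and $g\leq4\gamma\lambda$. The shortlist has fewer than $2g\leq\lambda/100$ innocent users, and by \eqref{eq:P} its size is at least $s-d+\lambda-1400g\geq s-d+\lambda/2$. Lemma~\ref{lem:purify} gives $c+d\geq\lambda/10\geq7g$. Since $c\leq\lambda$, its cost is within the stated bound by \eqref{eq:compare}.

In both cases a second run of the procedure cannot stall. Only members of full classes have been disconnected, so the scheme is cautious.
\end{proof}

When $L$ and $c$ are small, the tracer can do better by drawing a conclusion from the known size of the coalition.

\begin{lemma}
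\label{lem:fast}
If $L\leq\sqrt k$ and $1\leq c\leq\sqrt k$, then $T=O(A+k^{3/2}/L)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cautious} we may assume that $k$ is large. Then $\lambda=L$, the set $P$ consists of all users, and $q_0\leq q\leq24r$. Run the shortlist procedure with $g=\lceil\sqrt k\rceil$. It takes $O(A+k^{3/2}/L)$ segments. Suppose that it stalls. It is enough to reach $d\geq7g$ and to run it again, and we interrupt the steps below as soon as $d\geq7g$. By Lemma~\ref{lem:stall}, we have $k-1407g\leq|W|\leq k+2g$, and fewer than $u=1400g$ colluders lie outside $W$.

{\em Step 1: two sets, one of which is entirely guilty.}
Put $h=12000g$. Divide $W$ into a set $X$ of size $2h$ and the rest $Y$. Arrange the users outside $W$ as a new balanced binary tree, and treat this pool as in Lemma~\ref{lem:large}, with at most $8u$ trees. As long as $X\times Y$ has $h$ disjoint pairs that have not been answered in this step, present $h$ such pairs, the other members of $W$ as singletons, and all trees. Disconnect the answered singletons. The number of classes is at most
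\[
|W|-h+8u\leq k-g\leq q-1.
\]
The classes cover all connected users, so each segment has $L$ answers. In total the pairs receive $O(gk)$ answers, the singletons at most $k$, and the trees $O(g\log m)$ by Lemma~\ref{lem:forest}. So this step takes $O(A+k^{3/2}/L)$ segments.

Now delete from $X$ and $Y$ the users of a maximal family of disjoint unanswered pairs. The remaining sets satisfy $|X'|\geq h-7g\geq7g$ and $|Y'|\geq k-O(g)$. Every pair in $X'\times Y'$ contains a colluder. Therefore
\begin{equation}
\label{eq:either}
X'\subseteq\mathcal K\quad\text{or}\quad Y'\subseteq\mathcal K.
\end{equation}

{\em Step 2: testing the second alternative.}
Choose $G\subseteq Y'$ of size $\min(|Y'|,s-d-7g)$. Consider the game on the connected users outside $G$, with $L$ channels and with the parameters
\[
k'=k-d-|G|=O(g),\qquad q'=q-|G|,
\]
which we now keep fixed. In this game $k'-L\geq7g$ and $q'-(k'-L+1)=c+d\geq1$. By Lemma~\ref{lem:cautious} it has a cautious scheme of length
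\[
T'=O\left(\frac gL\log m+\frac{g^2\log^3(2L)}{L^2}\right)=O(A).
\]
Run this scheme, and present the members of $G$ as additional singletons. If some of them are answered, disconnect them and repeat the segment. This happens at most $7g$ times. The other segments form a legal play for the colluders outside $G$. The scheme is cautious, so it makes no error, whatever their number is.

We stop the simulation if no coalition of size $k'$ explains it. Otherwise it disconnects more than $7g$ users within $T'$ segments. If it is stopped, then $G\not\subseteq\mathcal K$. In that case \eqref{eq:either} gives $X'\subseteq\mathcal K$, and we disconnect $X'$. Either way $d\geq7g$.
\end{proof}

We can now collect the results.

\begin{theorem}
\label{th:main}
Let $1\leq L\leq k$, $q\geq2$ and $m\geq4k^2$. If $q\leq k-L+1$, then $T=\infty$. If $q=k-L+1+c$ with $c\geq1$, then
\[
T=\Omega\left(A+\frac{k^2}{L(L+c+\sqrt k)}\right)\quad\text{and}\quad T=O\left(A+\frac{R^3k^2}{L(L+c+\sqrt k)}\right).
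\]
If in addition $L\leq\sqrt k$ or $c\geq\min(L,k-L+1)$, then
\begin{equation}
\label{eq:main}
T=\Theta\left(\frac kL\left\lceil\frac{\log m}{\log\left(1+q/(k-L+1)\right)}\right\rceil+\frac{k^2}{L(L+c+\sqrt k)}\right).
\end{equation}
The statement $T=\infty$ and the upper bounds hold for every $m>k$.
\end{theorem}
\begin{proof}
The lower bounds are Lemmas~\ref{lem:threshold}, \ref{lem:search} and~\ref{lem:graph}. If $L$ and $c$ are both at most $\sqrt k$, the upper bound without $R^3$ is Lemma~\ref{lem:fast}. Otherwise $L+c+\sqrt k\leq2(L+c)$, and Lemma~\ref{lem:cautious} applies. In this case the additional hypothesis implies $c\geq\lambda$, so that $R\leq2$.
\end{proof}

For $L=1$ and $q=k+1$, equation \eqref{eq:main} reads $T=\Theta(k^{3/2}+k\log m)$.

\section{Alternative payoff and zero-error capacity}
\label{sec:alt}

The scheme of Lemma~\ref{lem:fast} may disconnect innocent users if the coalition has more than $k$ members. A tracer who does not accept this risk should use the payoff $T^\circ$. The next theorem shows that he then loses the term $\sqrt k$. Its lower bound extends the quadratic bound of \cite{BPS} to parallel channels.

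\begin{theorem}
\label{th:cautious}
Let $m\geq4k^2$ and $c\geq1$. Then
\[
T^\circ=\Omega\left(A+\frac{k^2}{L(L+c)}\right)\quad\text{and}\quad T^\circ=O\left(A+\frac{R^3k^2}{L(L+c)}\right).
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:cautious} and~\ref{lem:search} it remains to prove the second term of the lower bound when $e=L+c\leq k/2$. Play as in Lemma~\ref{lem:graph} on a set $V$ of $k+e$ users, without the restriction on degrees. The pairs exist because $k+e-2(L-1)>q$. While there are at most $k^2/(4e)$ edges, Tur\'an's theorem gives an independent set of size $e$, so a coalition of size $k$ explains the output. Each of the larger coalitions $V\setminus\{w\}$ explains it too. A cautious scheme can therefore disconnect nobody in the first $\lfloor k^2/(4eL)\rfloor$ segments.
\end{proof}

Define the dynamic zero-error capacity by $C_0=\liminf_{m\to\infty}(\log m)/T$. The factor $R^3$ does not affect this limit. Theorem~\ref{th:main} thus gives, for all $k$, $L$ and $q$,
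\begin{equation}
C_0=\begin{cases}
0,&q\leq k-L+1,\\[1mm]
\Theta\left(\dfrac Lk\log\left(1+\dfrac q{k-L+1}\right)\right),&q\geq k-L+2.
\end{cases}
\end{equation}
The same holds for cautious schemes. A single symbol takes the capacity from zero to order $L/k$.

Joudeh and \v{S}kori\'c also ask about receivers that can tune in to $\tilde L$ channels at once. Each colluder may then occur up to $\tilde L$ times among $v_1,\dots,v_L$. The service is shut down when fewer than $L^*=\lceil L/\tilde L\rceil$ colluders remain.

\begin{theorem}
Let $L^*\leq k<m$. With $\tilde L$ tuners per user, an error-free shutdown can be guaranteed if and only if $q\geq k-L^*+2$. In that case the upper bounds of Theorems~\ref{th:main} and~\ref{th:cautious} hold with $L^*$ in place of $L$.
\end{theorem}
\begin{proof}
If $q\leq k-L^*+1$, divide the channels into $\tilde L$ sets of at most $L^*$ channels. Build the forest of Lemma~\ref{lem:threshold} for each set, always on the same $k+1$ users. Any $k$ of these users can then produce the output, each serving at most one channel per set.

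For the converse, recall that our schemes use the same symbols on all channels. A symbol that is output $y$ times is held by at least $\lceil y/\tilde L\rceil$ connected colluders. These numbers sum to at least $L^*$. Lower them until their sum is $L^*$. The result is a legal output in the game with $L^*$ channels and one tuner, and we pass it to the scheme for that game.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For error-free tracing, $L$ parallel channels do not behave like $L$ separate channels with $k/L$ colluders each. They divide the search time by a factor of order $L$ or more, but they reduce the alphabet by only $L-1$ symbols. A service with a bounded number $s$ of spare accounts can be shut down with $s+2$ symbols in $O_s(\log m)$ segments, however many channels it carries. For $q=k+1$, $L\leq k/2$ and $m\geq4k^2$, the cost in addition to $(k/L)\log m$ changes from $k^{3/2}/L$ to $(k/L)^2$ at $L=\sqrt k$.

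One range is not settled up to constants. If $L>\sqrt k$ and $c$ is much smaller than $\min(L,k-L+1)$, our bounds on the second term differ by the factor $R^3=O(\log^3L)$ from Lemma~\ref{lem:purify}. We do not know whether part of this factor is necessary. For $\tilde L>1$ we have the exact alphabet threshold, but no matching lower bound on the time.

The constants are moderate for $q>24(k-L+1)$. For smaller alphabets they are enormous, because Lemma~\ref{lem:time} allows a record to grow to $2^b$ sets. Those schemes establish the order of the optimum and would need a better treatment of the blocks before they could be used.

Finally, our results concern guarantees that hold with certainty. They make no claim about the conjectures of \cite{JS} on static binary codes, where a small probability of error is allowed.

\end{document}
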